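# LOCAL MINIMAX EXPONENTS FOR DECONVOLVING PARTIALLY CONTAMINATED MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible moving average of order $q$ with known coefficients is observed after an unidentified proportion $1-p$ of its values has been corrupted by iid errors with a known density. We show that the best rates of convergence depend on how well stretches of clean data can be recognized. The effective degree of ill-posedness is $\beta=(2\log(1/p)-\Delta)/(2\log(1/|\theta|))$, where $\theta$ is the dominant root of the moving average and $\Delta$ is the Rényi divergence rate of order two between the clean and the contaminated process. For innovation densities of Sobolev smoothness $s\ge1/2$ we estimate the innovation density and the marginal density at $\mathcal L_2$ rates whose exponents are explicit in $\beta$. This requires first moments, non-degenerate coefficients, and a noise characteristic function of modulus at least $p$. For almost every coefficient vector, both exponents are locally minimax at every innovation law that is the convolution of a normal and a sub-Gaussian law. There the marginal density can be estimated at the root-$n$ rate if $\beta<qs$, and cannot if $\beta>qs$. For normal innovations and a range of $p$, the root-$n$ rate is attainable when the errors are large relative to the innovations and unattainable when they are small.

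*Key words and phrases:* Deconvolution, partial contamination, moving average, minimax rate, Rényi divergence, Behrend set.

## 1. Introduction

Let $\varepsilon_j$ be iid with an unknown density $f$, let $q\ge1$, and consider the observations

$$Y_j=X_j+T_je_j,\qquad X_j=\sum_{k=0}^q\rho_k\varepsilon_{j-k},\qquad j=1,\dots,n. \tag{1.1}$$

The errors $e_j$ have a known density. The labels $T_j$ are unobserved Bernoulli variables with $P(T_j=0)=p$. We wish to estimate the marginal density $g$ of $X_j$, and also $f$, which determines the law of the whole process.

Hesse (1995) introduced this deconvolution problem for linear processes. He proved that a kernel estimator of a twice differentiable $g$ converges uniformly at the rate $n^{-2/5}(\log n)^{9/10}$ for every $p\in(0,1)$, in contrast to the slow rates under full contamination (Carroll and Hall (1988), Fan (1991)). This suggests that the proportion of clean observations and the ignorance of their positions affect only constants. For independent data Lepski and Willer (2017, 2019) confirmed this principle in the minimax sense. Work on deconvolution under dependence, such as Masry (1991), Comte *et al.* (2008) and Kulik (2008), mainly asks when the rates for independent data persist.

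For a linear process, however, those rates are not the right benchmark. From clean data the innovations can be recovered and $f$ estimated from residuals (Robinson (1987)). Since $g$ is a convolution, it can then be estimated at the rate $n^{-1/2}$, see Saavedra and Cao (1999) and Schick and Wefelmeyer (2007).

Model (1.1) is also a version of the additive outlier model of Fox (1972). It is well known that one outlier in a moving average disturbs all later residuals, see Martin and Yohai (1986), Muler *et al.* (2009) and Yang and Sandberg (2026). These papers concern finite-dimensional parameters. We know of no earlier result on what this propagation must cost in density estimation.

The present paper determines the cost. Let $\theta$ be a zero of largest modulus of

$$\Theta(z)=z^q+\rho_1z^{q-1}+\dots+\rho_q .$$

Let $g_k$ and $h_k$ be the densities of $(X_1,\dots,X_k)$ and $(Y_1,\dots,Y_k)$, and put

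$$\Delta(f)=\lim_{k\to\infty}\frac1k\log\int\frac{g_k^2}{h_k},\qquad \beta(f)=\frac{2\log(1/p)-\Delta(f)}{2\log(1/|\theta|)}. \tag{1.2}$$

Define

$$\alpha_1(\beta)=\frac{2s}{2s+2\beta+1},\qquad \alpha_2(\beta)=1-\frac1{q+1}\min\Big\{\Big(1-\frac{qs}{\beta}\Big)_+,\ \frac1{2s+1}\Big\}. \tag{1.3}$$

Under Conditions A–C below, Theorem 2.1 gives estimators of $f$ and $g$ with mean integrated squared errors of order at most $n^{-\alpha_1+\delta}$ and $n^{-\alpha_2+\delta}$, for every $\delta>0$. They do not need to know $\beta(f)$. Theorem 3.1 shows, for almost every coefficient vector, that neither exponent can be improved near any normally smoothed sub-Gaussian law. Thus the principle above fails for optimal estimators in Hesse's model. The exponents depend on $p$, and even on the scale of the errors (Theorem 3.2).

The idea behind (1.2) is as follows. A residual carries information at frequency $t$ only if the preceding $K\approx\log|t|/\log(1/|\theta|)$ observations are clean. Ordinary deconvolution of the residuals inflates the variance by $p^{-2K}$. We weight each residual by an approximation to the posterior probability that its past is clean, which reduces the inflation to about $(p^2e^{\Delta})^{-K}$. Most of the work lies in showing that nothing more can be gained. For $q\ge2$ this includes finding frequency sets that avoid a linear equation, for which we adapt the construction of Behrend (1946).

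## 2. Convergence

Write $N_j=T_je_j$, and let $\Psi$, $\varphi$, $\Phi$ be the characteristic functions of $N_j$, $\varepsilon_j$, $X_j$. We use the following conditions.

**A:** The sequences $(\varepsilon_j)$, $(T_j)$, $(e_j)$ are independent and each is iid. The number $p\in(0,1)$ and the density of $e_j$ are known, $E|e_j|<\infty$, and $|\Psi(t)|\ge p$ for all $t$.

**B:** The coefficients $\rho_0=1,\rho_1,\dots,\rho_q$ are known and non-zero. The zeros of $\Theta$ are simple and lie in the open unit disc, and no quotient of two distinct zeros is a root of unity.

**C:** For given $s\ge1/2$ and $M$, $f$ belongs to the class $\mathcal F$ of densities with $\int(1+t^2)^s|\varphi(t)|^2dt<M$ and $\int|x|f(x)\,dx<M$.

The bound on $\Psi$ is the one used by Hesse (1995). It holds for centred normal and Laplace errors. Condition B holds for almost every invertible moving average, and for $q=1$ it reads $0<|\rho_1|<1$.

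Neighbourhoods are taken in $\mathcal F$ with the $\mathcal L_1$ distance, and $\|\cdot\|$ is the $\mathcal L_2$ norm. The letters $c,C$ denote positive constants whose values may vary. We put $L=\lceil(\log n)^2\rceil$ and call a quantity *negligible* if it is $O(n^{-a})$ for every $a$. The inverse filter is given by $\sum_{k\ge0}b_kz^k=1/\sum_k\rho_kz^k$, so that $|b_k|\le C|\theta|^k$.

To see that the limit in (1.2) exists, put $\Delta_k=\log\int g_k^2/h_k$. Since $h_k\ge p^kg_k$, we have $0\le\Delta_k\le k\log(1/p)$. Deleting $q$ middle coordinates cannot increase a divergence and leaves two independent pieces. Hence $\Delta_{k+q+k'}\ge\Delta_k+\Delta_{k'}$, and Fekete's lemma gives

$$\Delta(f)=\lim_k\Delta_k/k=\sup_k\Delta_k/(k+q). \tag{2.1}$$

**THEOREM 2.1.** *Under Conditions* A–C *there are estimators $\hat f_n$ and $\hat g_n$ with the following property. For every $f_0\in\mathcal F$ and $\delta>0$ there is a neighbourhood $U$ of $f_0$ such that, with $\beta=\beta(f_0)$,*

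$$\sup_{f\in U}E\|\hat f_n-f\|^2=O(n^{-\alpha_1(\beta)+\delta}),\qquad \sup_{f\in U}E\|\hat g_n-g\|^2=O(n^{-\alpha_2(\beta)+\delta}).$$

*If $\beta<qs$, the second supremum is $O(n^{-1})$. The estimators do not depend on $f_0$ or $\delta$.*

PROOF. *Step 1: weights.* A *weight* is a function $w=\max(1/j,\min(1,P))$ on some $\mathbb R^\ell$, where $j\in\mathbb N$ and $P$ is a real trigonometric polynomial with rational coefficients and frequencies. Weights are Lipschitz and there are countably many. Let $\mathbf X,\mathbf N,\mathbf Y$ be vectors of $\ell$ consecutive values, and define $\beta_w(f)>0$ by

$$|\theta|^{2(\ell+q)\beta_w(f)}=\frac{a_w^2}{\max\{a_w,\,Ew(\mathbf Y)^2\}},\qquad a_w=\tfrac12p^{\ell+q}Ew(\mathbf X). \tag{2.2}$$

Then $\beta_w$ is continuous in $f$. The function $p^\ell g_\ell/h_\ell$ can be approximated by weights in $\mathcal L_2(h_\ell)$, and for this function the fraction in (2.2) equals $\frac14p^{2(\ell+q)}e^{\Delta_\ell}$. Letting $\ell\to\infty$ gives

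$$\inf_w\beta_w(f)\le\beta(f). \tag{2.3}$$

In Steps 2–4 we fix $w$ and rationals $0<\gamma'<\gamma$. All bounds there are uniform over $\{f\in\mathcal F:\beta_w(f)\le\gamma'\}$.

*Step 2: estimation of $\varphi$.* For $u\in\mathbb R^\ell$ put $w_u(x)=E[e^{iu\cdot\mathbf N}w(x+\mathbf N)]$ and $d(u)=Ew_u(\mathbf X)$. As $\min_k|u_k|\to\infty$, $w_u$ tends uniformly to $p^\ell w$. Indeed, in a term with $T_k=1$, translating $e_k$ by $\pi/u_k$ reverses the sign of the exponential and changes the other factors by $o(1)$ in $\mathcal L_1$. Hence there is $R$, independent of $f$, such that

$$|d(u)|\ge\tfrac12p^\ell Ew(\mathbf X)\qquad\text{if }\min_k|u_k|\ge R. \tag{2.4}$$

By Wiener's lemma the law of $N_j$ has a convolution inverse $\nu$ that is a finite signed measure. So $d(u)$ is the mean of the bounded statistic $\int w_u(\mathbf Y+x)\,\nu^{\otimes\ell}(dx)$. Let $\hat d(u)$ be the average of this statistic along the sample. By finite dependence and Hoeffding's inequality, $\hat d(u)$ has variance $O(1/n)$, and its error exceeds $n^{-1/2}\log n$ with negligible probability.

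Let $|t|\le n\max_k|\rho_k|$, and let $K$ be the number of $k\ge0$ with $|t\theta^k|\ge1$. Call a block of lags $I=i(\ell+q)+\{1,\dots,\ell\}$ *good* if $I\subset[0,K)$ and $|tb_k|\ge R$ for all $k\in I$. By Lemma 2.1 below, for any fixed $\delta'>0$ the number $Q$ of good blocks satisfies

$$(1-\delta')K-C\le Q(\ell+q)\le K+C .$$

For $L\le j\le n$ define

$$H_j=\exp\Big(it\sum_{k<L}b_kY_{j-k}\Big)\prod_{I\text{ good}}w\big((Y_{j-k})_{k\in I}\big),$$

where vectors are arranged in time order. Let $H_j'$ be the same variable with the sum in the exponent replaced by $\varepsilon_j+\sum_{k<L}b_kN_{j-k}$. Then $E|H_j-H_j'|$ is negligible. Different blocks are independent of each other and of $\varepsilon_j$, so

$$EH_j'=\varphi(t)\Gamma,\qquad \Gamma=\prod_{I\text{ good}}d\big((tb_k)_{k\in I}\big)\prod_{\text{other }k<L}\Psi(tb_k).$$

Condition A gives $|\Psi(x)|\ge e^{-C|x|}$, so the lags $k\ge K$ contribute a factor bounded away from zero. With (2.4) we get $|\Gamma|\ge c\,a_w^Qp^{\delta'K}$. Also $|H_j'|\le1$ and $E|H_j'|^2=(Ew(\mathbf Y)^2)^Q$. For small $\delta'$, (2.2) therefore yields

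$$|H_j'/\Gamma|+E|H_j'/\Gamma|^2\le C(1+|t|)^{\gamma+\gamma'}. \tag{2.5}$$

Let $\hat\Gamma$ be $\Gamma$ with $\hat d$ in place of $d$. Let $\hat\varphi(t)$ be the average of the $H_j/\hat\Gamma$, projected onto the unit disc (and zero if $\hat\Gamma=0$). With $\tau(t)=Ln^{-1/2}(1+|t|)^\gamma$ we claim that, uniformly in $t$,

$$P(|\hat\varphi(t)-\varphi(t)|>\tau(t))\text{ is negligible},\qquad E|\hat\varphi(t)-\varphi(t)|^2\le C(1+|t|)^{2\gamma}/n. \tag{2.6}$$

Outside an event of negligible probability, $|\hat\Gamma/\Gamma-1|$ is at most $C$ times the sum of the $Q\le C\log(2+|t|)$ errors $|\hat d-d|$. It thus suffices to treat the average of the $H_j'/\Gamma$.

The first claim is trivial if $\tau(t)>2$. Otherwise, split the $H_j'$ into $L$ iid subsequences, as in Hesse (1995). By (2.5) and Bernstein's inequality, a deviation of $\tau(t)/4$ has probability at most $CLe^{-cL}$.

For the second claim, let $l>K+q$. Deleting the terms with $k\ge l$ from the exponent makes $H'_{j+l}$ independent of $H'_j$, so their covariance is at most $C|t||\theta|^l$ in modulus. Use this bound for $l>C\log(2+|t|)$ and (2.5) for smaller $l$. This proves (2.6).

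*Step 3: estimation of $f$.* Our estimators are real parts of inverse Fourier transforms of functions that are bounded by one and vanish for $|t|>n$. The omitted frequencies cost $O(n^{-2s})=O(1/n)$, and at each frequency we may ignore events of negligible probability. *Thresholding at level $\tau$* replaces $z$ by $z^\dagger=z1\{|z|>2\tau\}$. If $|z-z_0|\le\tau$, then

$$|z^\dagger|\le2|z_0|,\qquad|z^\dagger-z_0|\le3\min(|z_0|,\tau). \tag{2.7}$$

Thresholding $\hat\varphi(t)$ at level $\tau(t)$ gives an estimator of $f$ with risk at most

$$C\inf_{T\ge1}\big(L^2T^{2\gamma+1}/n+T^{-2s}\big)\le CL^2n^{-\alpha_1(\gamma)}.$$

*Step 4: estimation of $g$.* We have $\Phi(t)=\prod_k\varphi(\rho_kt)$. A second estimator of $\Phi$ is the direct one, $\hat\Phi(t)=n^{-1}\sum_je^{itY_j}/\Psi(t)$, projected onto the unit disc. Its mean squared error is $O(1/n)$, and its error exceeds $\tau_0=Ln^{-1/2}$ with negligible probability. Put

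$$m=\max_k|\varphi(\rho_kt)|,\qquad\hat m=\max_k|\hat\varphi(\rho_kt)|,\qquad\tau=\max_k\tau(\rho_kt),$$

and note that $\int(1+|t|)^{2s}m^2\,dt\le C$.

If $\tau\max(\hat m/2,\tau)^q\le\tau_0$, use the product of the $\hat\varphi(\rho_kt)$, each thresholded at level $\tau$. By (2.7) the error is at most $Cm^q\min(m,\tau)$, and in this case $\tau m^q\le3^q\tau_0$.

Otherwise use $\hat\Phi(t)$ thresholded at level $\tau_0$, with error at most $3\min(m^{q+1},\tau_0)$. Now either $\tau^{q+1}>\tau_0$, or else $\hat m>2\tau$ and $\tau m^q>\tau_0$. In both cases $\min(m^{q+1},\tau_0)\le\tau m^q$.

The squared error is thus always at most

$$C\min(\tau_0^2,\,m^{2q+2},\,\tau^2m^{2q})\le\frac{CL^2}{n}\min\big\{1,\ m^2n^{1/(q+1)},\ m^2(1+|t|)^{2\gamma/q}\big\}. \tag{2.8}$$

Let $\gamma\ge qs$. The first two entries bound the integral of the last minimum by

$$C\inf_T\big(T+n^{1/(q+1)}T^{-2s}\big)\le Cn^{1/((q+1)(2s+1))}.$$

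A weighted geometric mean of the last two entries bounds it by $Cn^{(1-qs/\gamma)/(q+1)}$. The risk is therefore at most $CL^2n^{-\alpha_2(\gamma)}$.

Let $\gamma<qs$. We use the above rule only for $|t|>\exp\sqrt{\log n}$, where the last entry of (2.8) gives a total of $o(1/n)$. At the remaining frequencies $\tau\le\frac12(1+|t|)^{-s}$ for large $n$. There we use $\hat\Phi(t)$ if $\hat m\ge(1+|t|)^{-s}$, and $\prod_k\hat\varphi(\rho_kt)$ otherwise.

The first choice requires $m\ge\frac12(1+|t|)^{-s}$. The second requires $m+\tau\le2(1+|t|)^{-s}$, and its error is at most $(m+\tau)^q\sum_k|\hat\varphi-\varphi|(\rho_kt)$. By (2.6), each choice contributes at most $Cn^{-1}(1+|t|)^{2s}(m+\tau)^2$ to the mean squared error. The integral over these frequencies is $O(1/n)$.

*Step 5: choice of the weight.* We treat $f$ and $g$ separately and in the same way. Enumerate the triples $(w,\gamma',\gamma)$ by $i=1,2,\dots$, and let $r_i(n)$ be the risk bound just proved, including its constant. The two means in (2.2) are means of bounded statistics. Hence there are estimators $\hat\beta_w$ and integers $n_i$ such that $P(|\hat\beta_w-\beta_w(f)|>n^{-1/4})\le n^{-4}$ for all $n\ge n_i$ and all $f$.

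Accept $i$ if $\max(i,n_i)\le n$ and $\hat\beta_w\le\gamma'-n^{-1/4}$. Use the accepted index that minimizes $2^ir_i(n)$, or the zero estimator if none is accepted.

By (2.3) there is an index $i_0$ with $\beta_w(f_0)<\gamma'<\gamma$ and $\gamma$ as close to $\beta(f_0)$ as we wish. Let $f$ lie in a small neighbourhood of $f_0$ and let $n$ be large. With probability at least $1-n^{-3}$, $i_0$ is accepted and the bound $r_i(n)$ is valid at $f$ for every accepted $i$. The selected index then satisfies $r_i(n)\le2^{i_0-i}r_{i_0}(n)$. The loss is always $O(n)$. Summing over these indices bounds the risk by $2^{i_0}r_{i_0}(n)+O(n^{-2})$. ∎

It remains to prove the counting lemma, which we state in the generality needed in Section 3. For a finitely supported real sequence $u$ put

$$u_i^*=\sum_{j\ge i}b_{j-i}u_j,\qquad x_i=\sum_{j\ge i}\theta^{j-i}u_j,\qquad K(u)=\#\{i:|x_i|\ge1\}. \tag{2.9}$$

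**LEMMA 2.1.** *Assume* B *and fix $m,\ell,R$ and $\delta'>0$. Divide $\mathbb Z$ periodically into blocks of length $\ell$ and gaps of length $q$. Call a block good if $|x_i|\ge1$ and $|u_i^*|\ge R$ throughout it. Uniformly over $u$ with at most $m$ non-zero entries, the number $Q$ of good blocks satisfies*

$$(1-\delta')K(u)-C\le Q(\ell+q)\le K(u)+C.$$

PROOF. Let $\theta_1=\theta,\dots,\theta_q$ be the zeros of $\Theta$. Then $b_k=\sum_\nu C_\nu\theta_\nu^k$ with all $C_\nu\ne0$. Schmidt (1999) proved that a non-zero sequence $l\mapsto\sum_{\nu\le q}y_\nu\theta_\nu^l$, in which no quotient of distinct $\theta_\nu$ is a root of unity, has at most $z=z(q)$ zeros. By compactness of the unit sphere, for each $H>z$ all but $z$ of its terms with $0\le l<H$ have modulus at least $c_H|y_1|$.

The set $\{i:|x_i|\ge1\}$ is a union of at most $m$ intervals, each meeting the support of $u$ only in its right endpoint. Within such an interval $|x_i|$ decreases geometrically to the left, and $u^*_{i-l}=\sum_\nu y_\nu\theta_\nu^l$ with $y_1=C_1x_i$. Tile the intervals by windows of length $H$. All but boundedly many windows have $c_H|C_1x_i|\ge R$ at their right end $i$. Hence at most $zK(u)/H+C$ points of the set have $|u_i^*|<R$. Each of these spoils at most one block, and $H$ is arbitrary. ∎

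## 3. Optimality

The lower bounds are proved at densities of the following kind, which include all finite normal mixtures and are dense in $\mathcal F$.

**D:** $f_0$ is the density of the sum of a non-degenerate normal variable and an independent variable $\xi$ with $E\exp(c\xi^2)<\infty$ for some $c>0$.

**THEOREM 3.1.** *Assume* A–C. *Let $f_0\in\mathcal F$ satisfy* D, *let $\beta=\beta(f_0)$, let $U$ be any neighbourhood of $f_0$, and let $\delta>0$. The following hold for all large $n$, the infima being over all estimators.*

(a) *If $\theta$ is not a zero of any non-zero polynomial with coefficients in $\{0,\pm1\}$, then*

$$\inf_{\tilde f}\sup_{f\in U}E\|\tilde f-f\|^2\ge n^{-\alpha_1(\beta)-\delta}.$$

(b) *If $q=1$, or if $(\rho_1,\dots,\rho_q)$ lies outside a Lebesgue null set that depends only on $q$, then*

$$\inf_{\tilde g}\sup_{f\in U}E\|\tilde g-g\|^2\ge n^{-\alpha_2(\beta)-\delta}.$$

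PROOF. Translating $f_0$ by $n^{-1/2}$ gives a law for $n+q$ innovations at bounded Kullback–Leibler distance. It translates $g$ by $n^{-1/2}\Theta(1)\ne0$. The two-point bound $c/n$ follows, so in (b) we may assume $\beta>qs$. In both parts it suffices to prove the bound with $O(\delta)$ in place of $\delta$, for all small $\delta$.

*Step 1: the alternatives.* Put

$$\begin{aligned}&\text{in (a):}&&\Lambda=\{1\},&&\beta_*=\beta,&&\chi=1;\\&\text{in (b):}&&\Lambda=\{\rho_0,\dots,\rho_q\},&&\beta_*=\min(\beta,\,qs+q/2),&&\chi=2\beta_*/q-2s\in(0,1].\end{aligned}$$

Define $\omega$, which is a positive power of $n$, and $\eta$ by

$$\eta=\omega^{-s-\chi/2},\qquad n\eta^2\omega^{-2\beta_*}=\omega^{-(3+\beta)\delta}. \tag{3.1}$$

Take a set $S$ of $B$ points, at mutual distances at least $\omega^\delta$, with

$$S\subset[\omega',\,\omega'+2\omega^{1-\delta}],\qquad\omega'\in[\omega,2\omega],\qquad c\,\omega^{\chi-3\delta}\le B\le\omega^{\chi(1-2\delta)}. \tag{3.2}$$

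In (a) an arithmetic progression will do. In (b) we take the set of Lemma 3.3. Let $\Omega=\{\lambda t:\lambda\in\Lambda,\ t\in S\}$, and let $\varphi_0$ be the characteristic function of $f_0$. For $v\in\{\pm1\}^\Omega$ define

$$f_v=f_0(1+\pi_v),\qquad\pi_v(x)=2\eta\sum_{t\in\Omega}v_t\sin(tx-\arg\varphi_0(t)).$$

Then $\int f_0\pi_v=0$, and $\sup|\pi_v|\le C\omega^{-2\chi\delta}$ because $s\ge1/2$. The points of $\pm\Omega$ are at least $c\,\omega^\delta$ apart, and $|\varphi_0(t)|\le e^{-ct^2}$. Hence $\int f_0\pi_v^2\le CB\eta^2$, and the squared Sobolev norm of $f_v-f_0$ is at most $CB\eta^2\omega^{2s}\to0$. So all $f_v$ lie in $U$ for large $n$. We give $v$ the uniform distribution and write $E_0$ for expectation under $f_0$.

*Step 2: the information in the sample.* The sample is a function of the variables $\varepsilon_j+\sum_{k\ge0}b_kN_{j-k}$ with $1-q\le j\le n$. We replace these by

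$$Z_j=\varepsilon_j+\sum_{k<L}b_kN_{j-k},\qquad1-q\le j\le n. \tag{3.3}$$

Since $\int|f_0'|+\int|f_v'|\le n^C$, this changes their joint law with $(N_i)$ negligibly in total variation. For $J\subset[1-q,n]$ put

$$J^-=\{i:0\le j-i<L\text{ for some }j\in J\},\qquad\mathcal G_J=\sigma(Z;\ N_i,\ i\notin J^-).$$

Let $V(J)$ be the average over $v$ of $E_0\big|E_0[\prod_{j\in J}\pi_v(\varepsilon_j)\mid\mathcal G_J]\big|^2$. We shall show that, for large $n$ and all non-empty $J$ of diameter at most $L^2$,

$$L^{4|J|}V(J)\le B\eta^2\omega^{-2\beta_*+(2+\beta)\delta}. \tag{3.4}$$

Lemma 3.1 and (3.1) then give the mutual information bound $I(v;Z)=o(B)$.

Let $m_0=\lceil\beta/s\rceil$ in (a) and $m_0=2q$ in (b), so that $sm_0\ge\beta_*$. For $|J|>m_0$, (3.4) follows from $V(J)\le(CB\eta^2)^{|J|}$ and $B\eta^2\le\omega^{-2s}$.

Now let $|J|=m\le m_0$ and $j_1=\min J$. Expand $\prod_{j\in J}\pi_v(\varepsilon_j)$ into exponentials $e^{iu\cdot\varepsilon}$, where $u_j=\lambda_jt_j$ with $\lambda_j\in\pm\Lambda$ and $t_j\in S$. Each coefficient is $\eta^m$ times a fixed phase times a product of $m$ entries of $v$. Call

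$$P(z)=\sum_{j\in J}\lambda_jz^{j-j_1}$$

the *pattern* of $u$. Each $J$ has boundedly many patterns, so we may treat them one at a time. Lemma 3.2 gives

$$W(u):=E_0\big|E_0[e^{iu\cdot\varepsilon}\mid\mathcal G_J]\big|^2\le C\omega^\delta|\theta|^{2\beta K(u)}. \tag{3.5}$$

At most $CB^m$ pairs $(u,u')$ survive the averaging over $v$, because every sign must occur an even number of times. A pattern therefore contributes at most

$$C(B\eta^2)^m\max_uW(u) \tag{3.6}$$

to $V(J)$. There are three cases.

(i) *We are in* (a), *or the lowest $q+1$ terms of $P$ do not form $\pm\Theta$.* Then $|P(\theta)|\ge c$. Otherwise there would be a sequence of such patterns with $P(\theta)\to0$, in which the lowest terms are fixed and the other exponents tend to infinity. The fixed part would vanish at $\theta$. This is excluded by the hypothesis in (a) and by Lemma 3.3 in (b). In the notation (2.9) we thus have $|x_{j_1}|=|\omega'P(\theta)+O(\omega^{1-\delta})|\ge c\,\omega$. Hence $|\theta|^{K(u)}\le C/\omega$, and (3.5) and (3.6) suffice.

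(ii) *We are in* (b) *and $P=\pm\Theta$.* Now $u$ is indexed by $\mathbf t=(t_0,\dots,t_q)\in S^{q+1}$, and $x_{j_1}=\pm\mu(\mathbf t)$, where

$$\mu(\mathbf t)=\sum_{k=0}^q\mu_kt_k,\qquad\mu_k=\rho_k\theta^{q-k},\qquad\sum_k\mu_k=0 .$$

The products $\prod_kv_{\rho_kt_k}$ are orthonormal. So the contribution is at most

$$C\eta^{2q+2}\omega^\delta\sum_{\mathbf t}\min(1,|\mu(\mathbf t)|^{-2\beta_*}).$$

Since $\eta^{2q}=\omega^{-2\beta_*}$, Lemma 3.3(i) suffices.

(iii) *We are in* (b) *and $P=\pm\Theta+z^jP_1$, where $j>q$ and $P_1$ is a pattern with fewer than $q$ terms.* As in (i), $|P_1(\theta)|\ge c$ and $|x_{j_1+j}|\ge c\,\omega$. Moreover,

$$x_{j_1}=\pm\mu(\mathbf t)+\omega'\theta^jP_1(\theta)+O(\omega^{1-\delta}|\theta|^j).$$

By Lemma 3.3(ii), $|x_i|\ge c\,\omega^{1-\delta/2}|\theta|^{j_1+j-i}$ for all $i\le j_1+j$, except possibly for $j_1<i\le j_1+q$. Hence $|\theta|^{K(u)}\le C\omega^{\delta/2-1}$, and again (3.5) and (3.6) suffice. This proves (3.4).

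*Step 3: conclusion.* The signs $\bar v_t=\prod_{\lambda\in\Lambda}v_{\lambda t}$, $t\in S$, are independent and fair, so $\sum_tI(\bar v_t;Z)=o(B)$. By Pinsker's inequality, any rule based on the sample misjudges $(1/2-o(1))B$ of them on average.

The density to be estimated has Fourier transform $\prod_{\lambda\in\Lambda}\varphi_v(\lambda\,\cdot)$, where $\varphi_v$ belongs to $f_v$. On $[t-1,t+1]$ this equals, up to a negligible error, $\bar v_t$ times a known function of norm at least $c\eta^{|\Lambda|}$. Decoding each sign by the nearer of the two candidates shows that every estimator has average risk at least $cB\eta^{2|\Lambda|}$.

In (a) this is $\omega^{-2s-O(\delta)}$, with $n=\omega^{2s+2\beta+1-O(\delta)}$. In (b) it is $n^{-1}\omega^{\chi-O(\delta)}$, with $n=\omega^{2\beta_*(q+1)/q-O(\delta)}$. These are the exponents (1.3). ∎

Three lemmas were used. The first reduces the dependent sample to small independent clusters.

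**LEMMA 3.1.** *With the maximum taken over non-empty $J$ of diameter at most $L^2$,*

$$I(v;Z)\le o(B)+n^{1+o(1)}\max_JL^{4|J|}V(J).$$

PROOF. Declare each site active with probability $L^{-2}$, independently of the other sites and of $v$. Draw $\varepsilon_j$ from $f_0(1+L^2\pi_v)$ at active sites and from $f_0$ elsewhere. The $\varepsilon_j$ are then iid with density $f_v$, and revealing the active set $A$ can only increase the information.

Split $A$ into clusters at all gaps longer than $2L$, and put $m_1=\lceil\log n/\log\log n\rceil$. Some cluster has more than $m_1$ points with probability at most $(n+q)(2/L)^{m_1}\to0$. As $v$ has entropy $O(B)$, this event contributes $o(B)$. Otherwise every cluster has diameter at most $L^2$, and we reveal in addition all $N_i$ with $i\notin A^-$.

Subtract the revealed terms from $Z$. The coordinates at distance less than $L$ from a cluster $A_0$ then form a vector $O(A_0)$. These vectors are independent of each other and of the remaining data, whose law does not involve $v$. The likelihood ratio of $O(A_0)$ with respect to its law under $f_0$ is

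$$1+\sum_{\emptyset\ne J\subset A_0}L^{2|J|}E_0\Big[\prod_{j\in J}\pi_v(\varepsilon_j)\ \Big|\ O(A_0)\Big].$$

Since $O(A_0)$ is $\mathcal G_J$-measurable for $J\subset A_0$, its $\chi^2$ divergence, averaged over $v$, is at most $4^{m_1}\max_JL^{4|J|}V(J)$. The information is at most the average Kullback–Leibler divergence from the law under $f_0$, and hence at most the sum of these $\chi^2$ divergences. There are at most $n+q$ clusters, and $4^{m_1}=n^{o(1)}$. ∎

The Rényi rate enters through the next lemma.

**LEMMA 3.2.** *The bound* (3.5) *holds uniformly over all $u$ supported on $J$, with $|J|\le m_0$ and $\max_j|u_j|\le C\omega$.*

PROOF. By D, the process $X$ has a Gaussian component whose spectral density is a positive trigonometric polynomial of degree $q$. Subtract a small constant from it and apply the Fejér–Riesz theorem. This represents $X$ in law as

$$X_j=X_j'+G_j. \tag{3.7}$$

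Here the $G_j$ are iid centred normal, and $X_j'$ is a fixed linear function of $\zeta_{j-q},\dots,\zeta_j$. The $\zeta_j$ are iid sub-Gaussian vectors in $\mathbb R^2$, independent of $G$.

For the block $[1,\ell]$, let $\partial$ denote the boundary variables, namely the $\zeta_j$ with $-q<j\le0$ or $\ell-q<j\le\ell$. We first show that revealing them does not raise the Rényi rate:

$$\Pi_\ell:=E\big[P(\mathbf N=0\mid\mathbf Y,\partial)^2\big]\le(p^2e^{\Delta(f_0)})^\ell e^{o(\ell)}=|\theta|^{2\beta\ell}e^{o(\ell)}. \tag{3.8}$$

Let $g(\cdot\mid\partial)$ and $h(\cdot\mid\partial)$ be the conditional densities of $\mathbf X$ and $\mathbf Y$. Then $\Pi_\ell=p^{2\ell}E[g(\mathbf X\mid\partial)/h(\mathbf X\mid\partial)]$, and the ratio is at most $p^{-\ell}$. For large $C_0$ the event $|\mathbf X|^2+|\partial|^2>C_0\ell$ has probability at most $p^\ell$, so it contributes at most one to the expectation. Fix therefore $x$ and $\partial$ with $|x|^2+|\partial|^2\le C_0\ell$.

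Choose two intervals of length $2\lfloor\sqrt\ell\rfloor+q$, called buffers, one in $[1,\ell^{3/4}]$ and one in $[\ell-\ell^{3/4},\ell-q]$. By the pigeonhole principle we can arrange that $\sum x_j^2\le C\ell^{3/4}$ over each. Removing the $q$ middle sites of each buffer splits $[1,\ell]$ into intervals $I_0,I_1,I_2$, from left to right.

Let each $k_j$ be the density of either $G_j$ or $G_j+N_j$. In both cases $ce^{-Cy^2}\le k_j(y)\le C$. Put

$$F(I)=E'\prod_{j\in I}k_j(x_j-X_j'),$$

where $E'$ integrates out the $\zeta_j$ that are not in $\partial$. We claim that

$$e^{-C\ell^{3/4}}\le\frac{F([1,\ell])}{F(I_0)F(I_1)F(I_2)}\le C. \tag{3.9}$$

By independence the denominator equals $F(I_*)$ with $I_*=I_0\cup I_1\cup I_2$. This gives the upper bound.

For the lower bound, Jensen's inequality gives $F(I_*)\ge e^{-C\ell}$. So the law of the $\zeta_j$ tilted by $\prod_{j\in I_*}k_j(x_j-X_j')$ has density at most $e^{C\ell}$ with respect to the untilted law. By sub-Gaussianity and Jensen's inequality, the tilted mean of $\sum|\zeta_j|^2$ is at most $C\ell$. Hence we can select a window of $q$ consecutive sites in each of the four remaining half-buffers so that the event

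$$\mathcal E=\Big\{\sum_{\text{windows}}|\zeta_j|^2\le C\sqrt\ell\Big\}$$

has tilted probability at least $1/2$.

Let $D$ be the set of sites strictly between the two windows of either buffer. Let $D^+$ be $D$ together with the right-hand window of each buffer. Then

$$\tfrac12F(I_*)\le e^{C\sqrt\ell}\,E'\Big[1_{\mathcal E}\prod_{j\notin D^+}k_j(x_j-X_j')\Big].$$

The expression in brackets does not involve $(\zeta_j)_{j\in D}$. The missing product over $D^+$ involves only these variables and those in the windows. On $\mathcal E$, its integral over $(\zeta_j)_{j\in D}$ is at least $e^{-C\ell^{3/4}}$, again by Jensen's inequality. This proves (3.9).

Apply (3.9) once with noise at no site and once with noise exactly on $I_1$. In the first case $F([1,\ell])=g(x\mid\partial)$. In the second, $p^{\ell-|I_1|}F([1,\ell])\le h(x\mid\partial)$. The outer factors cancel, and

$$\frac{g(x\mid\partial)}{h(x\mid\partial)}\le e^{C\ell^{3/4}}\,\frac{g_{|I_1|}(x_{I_1})}{h_{|I_1|}(x_{I_1})}.$$

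Sum over the at most $\ell^2$ possible intervals $I_1$, take expectations and use (2.1). This proves (3.8).

The conditional law of $\mathbf N$ given $(\mathbf Y,\partial)$ is absolutely continuous with respect to its prior law. By the Riemann–Lebesgue lemma, its characteristic function at $y$ tends to its mass at zero as $\min_i|y_i|\to\infty$. Given $\delta'>0$, dominated convergence and (3.8) thus provide $\ell$ and $R>0$ such that

$$E\big|E[e^{-iy\cdot\mathbf N}\mid\mathbf Y,\partial]\big|^2\le|\theta|^{2(\beta-\delta')(\ell+q)}\qquad\text{if }\min_i|y_i|\ge R. \tag{3.10}$$

Now $u\cdot\varepsilon=u\cdot Z-\sum_iy_iN_i$, where $y$ vanishes off $J^-$ and $|y_i-u_i^*|\le1$ for large $n$. So $W(u)=E|E[e^{-iy\cdot N}\mid\mathcal G_J]|^2$. This is the supremum of $E[2\operatorname{Re}(\bar He^{-iy\cdot N})-|H|^2]$ over functions $|H|\le1$ of the conditioning variables, and is therefore Lipschitz in total variation. At negligible cost we may undo the truncation in (3.3). We may then enlarge the conditioning to the whole sequence $Y$ and the $N_i$ with $i\notin J^-$.

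Take the good blocks of Lemma 2.1 for the level $R+1$. They lie in $J^-$. Reveal in addition all $\zeta_j,G_j,N_j$ outside the good blocks, and the boundary variables of the good blocks. The triples $(\mathbf N,\mathbf Y,\partial)$ of the good blocks are independent of each other and of the other revealed variables. Every remaining $Y_j$ is a function of revealed variables. The conditional expectation therefore factorizes, and (3.10) bounds $W(u)$ by $|\theta|^{2(\beta-\delta')Q(\ell+q)}$ plus a negligible term. Since $K(u)\le C\log\omega$, Lemma 2.1 gives (3.5) for small $\delta'$. ∎

The last lemma supplies frequencies with few approximate solutions of $\mu(\mathbf t)=0$. The sphere argument is Behrend's (1946). Its use for the digits of a Cantor-type set is also known, see Liang and Pramanik (2020). It needs a convex equation, which ours need not be. We therefore apply it to polynomials in the coefficients, and then move the coefficients to a region where the equation is convex.

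**LEMMA 3.3.** *Let $q=1$, or let $(\rho_1,\dots,\rho_q)$ lie outside a suitable null set. Then the $|\rho_k|$ are distinct, and $\pm\Theta$ are the only patterns with at most $2q$ terms that vanish at $\theta$. For small $\delta$ and large $n$ there is an $\omega^\delta$-separated set $S$ satisfying* (3.2) *such that*

(i) $\sum_{\mathbf t\in S^{q+1}}\min(1,|\mu(\mathbf t)|^{-2\beta_*})\le CB\log\omega$;

(ii) $|\omega'y\pm\mu(\mathbf t)|\ge\omega^{1-\delta/2}|y|$ *for all $\mathbf t\in S^{q+1}$ and all $y=\theta^jP_1(\theta)$, where $0\le j\le L^2$ and $P_1$ is a pattern of degree at most $L^2$ with fewer than $q$ terms.*

PROOF. *Patterns.* For $q=1$ the claim follows by comparing the moduli of two terms. For $q\ge2$ we may assume that $\rho_1,\dots,\rho_q$ are algebraically independent. Then $\Theta$ is irreducible over $\mathbb Q(\rho)$, so $P(\theta)=0$ implies $P=\Theta P_2$ with $P_2\in\mathbb Z[\rho][z]$. Comparing degrees in $\rho$ gives $P_2\in\mathbb Z[z]$. By linear independence of the $\rho_k$, the non-zero coefficients of $P_2$ are $\pm1$ and lie more than $q$ places apart. Thus $P$ has $q+1$ times as many terms as $P_2$, which forces $P=\pm\Theta$.

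*Digits.* We next find $r\in(0,1/2]$ and a finite set $\mathcal A\subset[0,1]$ such that

$$\begin{gathered}|\mathcal A|\ge r^{\delta-1},\qquad|\mu(\mathbf x)|\ge4r\sum_k|\mu_k|\quad\text{for non-constant }\mathbf x\in\mathcal A^{q+1},\\ \operatorname{Re}\mu\text{ and }\operatorname{Im}\mu\text{ each take at most }1/(2r)\text{ values on }\mathcal A^{q+1}.\end{gathered} \tag{3.11}$$

For $q=1$ take $\mathcal A=\{0,1/H,\dots,1\}$ and $r=1/(8H)$ with $H$ large.

Let $q\ge2$. According as $\theta$ is real or not, write $\theta=a_1$ or $\theta=a_1+ia_2$. Factor $\Theta$ as $z-a_1$, respectively $(z-a_1)^2+a_2^2$, times a monic polynomial. The lower coefficients of that polynomial complete a parameter $a\in\mathbb R^q$. Then $\rho_k$, $\operatorname{Re}\mu_k$ and $\operatorname{Im}\mu_k$ are integer polynomials in $a$, of degree at most $d_0$, say, and $\sum\mu_k=0$ identically.

The choice $\rho_k=2/(q(q-1))$ for $k\ge2$ and $\rho_1=-\sum_{k\ge2}k\rho_k$ gives $\Theta$ a double zero at $1$. Hence in either parametrization there is a non-empty open set $\mathcal O$ of parameters on which $\operatorname{Re}\mu_1<0<\operatorname{Re}\mu_k$ for all $k\ne1$.

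Put $\nu_d=\binom{d+q}{q}$. Kleinbock and Margulis (1998, Theorem A) proved that almost no point of a non-degenerate manifold is very well approximable. Applied to the vector of non-constant monomials, this shows that for almost every $a$ and every $d$,

$$|Q(a)|\ge c(a,d)H^{-\nu_d} \tag{3.12}$$

for all non-zero integer polynomials $Q$ of degree at most $d$ with coefficients bounded by $H$. Polynomial maps of $\mathbb R^q$ into itself send null sets to null sets, so we may assume (3.12).

Fix $d$ and $m$, and let $H$ be large. Consider $m$-tuples $\mathbf P=(P_1,\dots,P_m)$ of polynomials in $q$ variables, of degree at most $d$, with coefficients in $\{0,\dots,H-1\}$. The polynomial $\sum_iP_i^2$ has at most $H^{3\nu_{2d}}$ possible values. Retain the tuples that give the most frequent one. With $\nu=\nu_{d+d_0}$, let $\mathcal A$ consist of the corresponding numbers

$$x(\mathbf P)=\tfrac12+\sum_{i=1}^mH^{-i(\nu+2)}P_i(a),$$

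and put $r=H^{-(m+1)(\nu+2)}$. For retained tuples $\mathbf P^{(0)},\dots,\mathbf P^{(q)}$ we have

$$\operatorname{Re}\mu(\mathbf x)=\sum_iH^{-i(\nu+2)}Q_i(a),\qquad Q_i=\sum_k(\operatorname{Re}\mu_k)P_i^{(k)}.$$

Suppose all $Q_i$ are zero polynomials. At each point of $\mathcal O$ the vectors $\mathbf P^{(k)}$ then lie on one sphere in $\mathbb R^m$, and $\mathbf P^{(1)}$ is a strict convex combination of the others. So they coincide on $\mathcal O$, and hence as polynomials.

Otherwise, by (3.12), the first non-zero $Q_i$ dominates the sum, and $|\mu(\mathbf x)|\ge cH^2r$. This gives the second property in (3.11), and shows that $\mathbf P\mapsto x(\mathbf P)$ is injective. The real and imaginary parts take at most $(CH)^{m\nu}\le1/(2r)$ values each. Finally $|\mathcal A|\ge H^{m\nu_d-3\nu_{2d}}\ge r^{\delta-1}$ if first $d$ and then $m$ are chosen large. This proves (3.11).

*The set $S$.* Put $h=\omega^{1-\delta}$, let $l_*$ be the largest integer with $r^{-l_*}\le\omega^{\chi(1-2\delta)}$, and define

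$$S=\Big\{\omega'+h\sum_{0\le l<l_*}r^lx_l:\ x_l\in\mathcal A\Big\}.$$

By (3.11) the digits are at least $4r$ apart. So $|\mathcal A|\le1/r$, $B=|\mathcal A|^{l_*}$, and the separation and (3.2) follow. The values of $\mu$ on $S^{q+1}$ do not depend on $\omega'$.

If $l$ is the first level at which the digits of $t_0,\dots,t_q$ are not all equal, then (3.11) gives

$$|\mu(\mathbf t)|\ge chr^l. \tag{3.13}$$

There are at most $B|\mathcal A|^{q(l_*-l)}$ such tuples. The sequence $|\mathcal A|^{q(l_*-l)}(hr^l)^{-2\beta_*}$ is geometric in $l$. It is at most one at $l=l_*$, and at most $\omega^{2\beta_*\delta-2qs}\le1$ at $l=0$. Summing over $l$ and adding the $B$ constant tuples proves (i).

For (ii), fix $y\ne0$ and suppose $|\operatorname{Re}y|\ge|y|/2$. The other case is the same with imaginary parts. A violation requires $|\mu(\mathbf t)|\le3\omega|y|$. Let $l_0$ be the least $l\ge0$ with $chr^l\le3\omega|y|$. By (3.13), the levels below $l_0$ then contribute nothing to $\mu(\mathbf t)$.

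Let $l_1$ be the least integer with $r^{l_1}\le\omega^{-\delta/2}$. Keeping the next $l_1$ levels places $\operatorname{Re}\mu(\mathbf t)$ within $Cr^{l_1}\omega|y|$ of one of at most $(2r)^{-l_1}$ numbers. So the $\omega'\in[\omega,2\omega]$ that violate (ii) for this $y$ have measure at most $C\omega2^{-l_1}\le C\omega^{1-c}$. There are at most $L^C$ values of $y$, so some $\omega'$ serves for all of them. ∎

*Remark 1.* The arithmetic condition in Theorem 3.1(a) holds if $\theta$ is rational or transcendental, or if $|\theta|\le1/2$. It cannot be dropped. Let $q=1$ and $\theta=-\rho_1=(\sqrt5-1)/2$. Then

$$X_j+\theta^{-1}X_{j-1}=\varepsilon_j+\varepsilon_{j-1}-\varepsilon_{j-2},$$

so $\varphi|\varphi|^2$ can be estimated at each frequency with variance $O(1/n)$. The inverse of $z\mapsto z|z|^2$ is Hölder continuous of order $1/3$. A spectral cut-off thus estimates $f$ with risk $O(n^{-2s/(6s+3)})$ for every $p$. This is faster than $n^{-\alpha_1(\beta)}$ when $p$ is small.

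*Remark 2.* The lower bounds do not use $|\Psi|\ge p$, and they hold all the more if the coefficients are unknown. Outside the root-$n$ range we have identified the exponents, but not possible factors $n^{o(1)}$. We make no claim of optimality at densities that violate D.

We finally return to the question of when partially contaminated data give the same rate for $g$ as clean data. Say that $g$ is *root-$n$ estimable at* $f_0$ if some estimator has risk $O(1/n)$ uniformly over a neighbourhood of $f_0$.

**THEOREM 3.2.** *Assume* A–C, *with coefficients as in Theorem* 3.1(b).

(a) *If $p\ge|\theta|^{qs}$, then $g$ is root-$n$ estimable at every $f_0\in\mathcal F$.*

(b) *If $p\le|\theta|^{2qs}$, then $g$ is root-$n$ estimable at no $f_0\in\mathcal F$ that satisfies* D.

(c) *Let $|\theta|^{2qs}<p<|\theta|^{qs}$, and let $f_0$ be the $N(0,\sigma^2)$ density, with $M$ so large that $f_0\in\mathcal F$. Then $g$ is root-$n$ estimable at $f_0$ for all sufficiently small $\sigma$, and is not for all sufficiently large $\sigma$.*

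PROOF. By Theorems 2.1 and 3.1 it suffices to compare $\beta(f_0)$ with $qs$. Since $g_1\ne h_1$, (2.1) gives $\Delta(f_0)>0$. Thus $\beta(f_0)<\log p/\log|\theta|$, which proves (a).

Under D, let $k_0$ and $k_1$ be the densities of $G_j$ and $G_j+N_j$, with $G_j$ as in (3.7). Adding the independent process $X'$ cannot increase a divergence, and $k_1>pk_0$ everywhere. Hence

$$\Delta(f_0)\le\log\int k_0^2/k_1<\log(1/p),$$

which proves (b).

In (c) we may take the variance of $G_j$ proportional to $\sigma^2$. As $\sigma\to\infty$,

$$\int k_0^2/k_1\le1+p^{-1}\int|k_0-k_1|\to1,$$

so $\beta(f_0)\to\log p/\log|\theta|>qs$. As $\sigma\to0$, for vectors of any fixed length $k$,

$$e^{\Delta_k}\ge\frac{P(|\mathbf X|\le\sqrt\sigma)^2}{P(|\mathbf Y|\le\sqrt\sigma)}\to p^{-k}.$$

By (2.1), $\Delta(f_0)\to\log(1/p)$, so $\beta(f_0)\to\log p/(2\log|\theta|)<qs$. ∎

For example, let $X_j=\varepsilon_j+\frac12\varepsilon_{j-1}$ and $s=1$, and consider innovation laws near a normal one. The root-$n$ rate survives if at least half of the observations are clean, and it is lost if at most a quarter are. In between, it survives sufficiently large errors, which reveal their positions, and is lost under sufficiently small ones.
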